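\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}

\title{Quantile Regression with Set Valued Outcomes and Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beresteanu and Sasaki (2017) characterize the identification set of a quantile regression with an interval valued outcome and exactly observed covariates. We let the outcome and the covariates lie in an arbitrary observed closed set, with no restriction on how that set is generated. For compact connected sets and continuous regression functions, the sharp identification set is given by containment and capacity inequalities indexed by two sets of covariate values. For general sets, instruments whose values are powers of $-\tau/(1-\tau)$ determine exactly the share of the population that a parameter value cannot explain, and they are sharp under a separation condition. Instruments with a bounded number of values suffice for all data if and only if $\tau=1/2$, and otherwise we find the exact order of the truncation error. As special cases, we remove convexity from the theorem of Beresteanu and Sasaki and give the sharp set under missing covariates in closed form.

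\bigskip
\noindent\textbf{Keywords}: Partial Identification, Random Sets, Quantile Regression, Missing Covariates.

\noindent\textbf{JEL Codes}: C14, C21.
\end{abstract}

\section{Introduction}

A survey that brackets one variable usually brackets others. Income and wealth are reported in ranges, top coded, or left blank, whichever side of a regression they end up on. The form of an answer may well depend on the value that it hides.

\citet[Theorems 3.3 and 3.4]{BS} treat the case in which only the outcome is affected. If the outcome lies in an observed compact interval $Y$ and the covariates $x$ are known, they characterize the identification set of a $\tau$-th quantile regression $q(x,\theta)$ by
\begin{equation}\label{eq:bs}
\PP\big(Y\subset(-\infty,q(x,\theta)]\mid x\big)\ \le\ \tau\ \le\ \PP\big(Y\cap(-\infty,q(x,\theta)]\neq\emptyset\mid x\big)\quad\text{a.s.}
\end{equation}
Their argument handles one value of $x$ at a time. This is no longer possible when the covariates are set valued, because an observation that is used to balance the regression at one covariate value is then unavailable at all others. This paper solves the identification problem when the pair of covariates and outcome is only known to lie in a random closed set.

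Section \ref{sec:unconditional} is a short preliminary that computes the unconditional quantile set without convexity. The main result, Theorem \ref{thm:sharp} in Section \ref{sec:general}, characterizes the identification set by step function instruments that we call ladders. Section \ref{sec:two} shows that ladders with two steps suffice for connected data, and for the median with any data. The resulting inequalities involve only containment and capacity functionals, as \eqref{eq:bs} does. Section \ref{sec:length} shows that no fixed number of steps suffices in general when $\tau\ne1/2$. Section \ref{sec:special} proves that \eqref{eq:bs} is sharp for every closed set $Y$, and derives the sharp set under missing covariates.

\medskip
\textbf{Literature:}
The paper draws on the literature on incomplete covariates and on the literature on couplings. In the former, \citet{MT} treat interval regressors under a mean independence restriction on the interval, and \citet{CCMS} study best linear approximations to bounding functions. \citet{ABH} leave missingness unrestricted in conditional moment models. They find the sharp set too complex for use and work with outer sets. The sharp characterizations of \citet{BMM} and \citet{CR} condition on observed variables, while \citet{Schennach} approaches conditional restrictions through a growing list of moments.

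The closest result that we know is Theorem 1 of \citet{FP}. It characterizes the sharp set of a conditional moment model with interval valued covariates by support function inequalities, one for each direction in the unit ball of $\ell_\infty$. It assumes compact supports and a moment function that is continuous in the outcome and the covariates, so it does not cover quantile regression. Our starting inequality \eqref{eq:moment} is of the same support function type. Our contribution is to prove sharpness without those assumptions, to reduce the directions to an explicit family, and to show that this family cannot be truncated. \citet{Li} shows, for finitely many moments, that support function inequalities describe a closure of the identification set when boundedness fails. The first part of Theorem \ref{thm:sharp} has a similar interpretation.

From the latter literature we take our tools. Containment and capacity inequalities go back to \citet{Strassen} and \citet{Artstein}, and the search for small sufficient families of them to \citet{GH}. Our duality lemma adapts the capacitability method of \citet{Kellerer}. Ladders are suggested by the dual solutions of network flow problems with gains \citep[Chapter 15]{AMO}, and the special role of the median parallels the fractional matching theorem of \citet{Tutte}. Rounding to a randomly scaled geometric grid is a standard device in the design of algorithms.

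\medskip
\textbf{Notations and definitions:}
Let $\KK(\R^d)$ be the Polish space of non-empty closed subsets of $\R^d$ with the Fell topology. For a random element $Z$ of this space, write $C_Z(S)=\PP(Z\subset S)$ and $T_Z(S)=\PP(Z\cap S\ne\emptyset)$. A \emph{selection} of $Z$ is a random vector that lies almost surely in a copy of $Z$ defined on some probability space. Selections may therefore be randomized. For a random variable $y$, possibly infinite, let $q_y(\tau)=\inf\{t\in\R:\PP(y\le t)\ge\tau\}$. We set $\sup\emptyset=-\infty$ and $a_\pm=\max\{\pm a,0\}$. The rank $\tau\in(0,1)$ is fixed, and
\[
\rho=\frac{\tau}{1-\tau},\qquad r=\min\{\rho,1/\rho\}.
\]
Projections of Borel sets are analytic, hence universally measurable \citep[Theorem 21.10]{Kechris}. This makes all probabilities and expectations below well defined.

\section{Quantile Sets without Convexity}\label{sec:unconditional}

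Let $Y$ be a random element of $\KK(\R)$, and let $\Theta_0^Y(\tau)$ be the set of the numbers $q_y(\tau)$ as $y$ ranges over its selections. \citet[Theorems 2.1 and 2.2]{BS} bound this set by the quantiles of $\inf Y$ and $\sup Y$. They show that the bound is sharp for compact intervals and can fail to be sharp otherwise. An elementary argument gives the exact set in all cases.

\begin{theorem}[Quantile Set]\label{thm:unconditional}
For every $Y$,
\[
\Theta_0^Y(\tau)=\big\{t\in\R:\ q_{\inf Y}(\tau)\le t\le q_{\sup Y}(\tau),\ \ T_Y((s,t])>0\text{ for all }s<t\big\}.
\]
\end{theorem}

\begin{proof}
We have $q_y(\tau)=t$ exactly when $\PP(y\le s)<\tau\le\PP(y\le t)$ for all $s<t$. Together with $\inf Y\le y\le\sup Y$, this shows that the left side is contained in the right side.

Let $t$ belong to the right side. Put $c=\PP(\sup Y\le t)$ and $c'=\PP(\inf Y\le t)\ge\tau$. Let $\lambda=0$ if $c\ge\tau$, and $\lambda=(\tau-c)/(c'-c)\in(0,1]$ otherwise. Take $U$ uniform on $(0,1)$ and independent of $Y$. Let $y$ be the largest point of $Y\cap(-\infty,t]$ on the event $\{\sup Y\le t\}\cup\{\inf Y\le t,\ U<\lambda\}$, and a measurably chosen point of $Y\cap(t,\infty)$ off this event. Then $\PP(y\le t)=\max\{c,\tau\}$. Let $s<t$. If $c\ge\tau$, then $\PP(y\le s)=\PP(\sup Y\le s)<\tau$. If $c<\tau$, then $\PP(y\le s)\le\tau-\lambda T_Y((s,t])<\tau$.
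\end{proof}

\section{Set Valued Covariates}\label{sec:covariates}

We now add $p$ covariates and abbreviate $\KK(\R^{p+1})$ to $\KK$.

\begin{assumption}[Data]\label{a:data}
The random element $Z$ of $\KK$ is observed and has law $\mu$. The unobserved vector $(x^*,y^*)\in\R^p\times\R$ lies in $Z$ almost surely. For each $\theta\in\Theta$, the function $q(\cdot,\theta):\R^p\to\R$ is Borel.
\end{assumption}

Exact covariates correspond to $Z=\{x\}\times Y$. Bracketed, top coded and missing variables correspond to a product of closed intervals. We fix $\theta$ and write $q(\xi)$ for $q(\xi,\theta)$. Two versions of the quantile restriction are in use:
\begin{gather}
\PP(y\le q(x)\mid x)=\tau\quad\text{a.s.},\tag{E}\\
\PP(y<q(x)\mid x)\le\tau\le\PP(y\le q(x)\mid x)\quad\text{a.s.}\tag{W}
\end{gather}
The equality (E) is the definition of \citet{BS}. The weak version (W) allows an atom at the quantile. Our results hold for either version unless one is named.

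Call a law $\nu$ on $\KK$ \emph{compatible} with $\theta$ if a random set with law $\nu$ has a selection $(x,y)$ that satisfies the restriction. Define
\begin{align*}
\Theta_0(\tau)&=\{\theta\in\Theta:\ \mu\text{ is compatible with }\theta\},\\
\delta(\theta)&=1-\sup\{c\in[0,1]:\ c\nu\le\mu\text{ for some law $\nu$ compatible with }\theta\}.
\end{align*}
The first is the identification set. The second is the share of the population that must be discarded before $\theta$ fits, in the spirit of the contamination model of \citet{HM}.

\subsection{General Random Sets}\label{sec:general}

Let $H^-=\{(\xi,t):t\le q(\xi)\}$. Let $H^+=\{(\xi,t):t>q(\xi)\}$ under (E), and $H^+=\{(\xi,t):t\ge q(\xi)\}$ under (W). For $F\in\KK$, let $A(F)$ and $B(F)$ be the projections on $\R^p$ of $F\cap H^-$ and $F\cap H^+$. These are the covariate values at which the observation $F$ can be placed below and above the regression function, respectively. They are not both empty. An \emph{instrument} is a bounded Borel function $g:\R^p\to\R$, and its moment function is
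\[
\psi_g(F)=\max\Big\{\sup_{\xi\in A(F)}g(\xi),\ \sup_{\xi\in B(F)}\big(-\rho g(\xi)\big)\Big\}.
\]

\begin{theorem}[Partial Identification]\label{thm:outer}
Let Assumption \ref{a:data} hold. If $\theta\in\Theta_0(\tau)$, then every instrument satisfies
\begin{equation}\label{eq:moment}
E[\psi_g(Z)]\ge0.
\end{equation}
For any $\theta$, every instrument with $-1\le g\le1/\rho$ satisfies $-E[\psi_g(Z)]\le\delta(\theta)$.
\end{theorem}

\begin{proof}
Let $Z'$ have a compatible law $\nu$, and let $(x,y)\in Z'$ satisfy the restriction. Put $\ell=1[y<q(x)]+\lambda(x)1[y=q(x)]$. Under (E) take $\lambda=1$. Under (W) choose $\lambda(x)\in[0,1]$ so that $E[\ell\mid x]=\tau$. In both cases $0\le\ell\le1$ and
\begin{equation}\label{eq:label}
E[\ell\mid x]=\tau,\qquad \ell>0\Rightarrow x\in A(Z'),\qquad \ell<1\Rightarrow x\in B(Z').
\end{equation}
Hence $\psi_g(Z')\ge(\ell-\rho(1-\ell))g(x)$, and the right side has mean zero. So $\int\psi_g\,d\nu\ge0$, which proves the first claim. If $-1\le g\le1/\rho$, then $\psi_g\ge-1$. For $c\nu\le\mu$ it follows that $\int\psi_g\,d\mu\ge\int\psi_g\,d(\mu-c\nu)\ge-(1-c)$.
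\end{proof}

For the converse we construct selections by pairing an observation below the regression function with one above it, at a common covariate value. The admissible pairs form the set
\[
R=\{(F,F')\in\KK^2:\ A(F)\cap B(F')\ne\emptyset\}.
\]
For a finite measure $\pi$ on $\KK^2$ with marginals $\pi_1$ and $\pi_2$, write $M\pi=\tau\pi_1+(1-\tau)\pi_2$.

\begin{lemma}\label{lem:pair}
The set $R$ is analytic. If $\pi$ is a probability measure with $\pi(R)=1$, then $M\pi$ is compatible with $\theta$.
\end{lemma}

\begin{proof}
The set $R$ is a projection of the Borel set of all $(F,F',\xi,t,t')$ with $(\xi,t)\in F\cap H^-$ and $(\xi,t')\in F'\cap H^+$. By the Jankov--von Neumann theorem \citep[Theorem 18.1]{Kechris}, such a triple $(\xi,t,t')$ can be chosen as a universally measurable function of $(F,F')\in R$. Draw $(F,F')$ from $\pi$. Using an independent coin, let $(x,y,Z')$ equal $(\xi,t,F)$ with probability $\tau$, and $(\xi,t',F')$ otherwise. Then $Z'$ has law $M\pi$ and contains $(x,y)$. The coin is independent of $x=\xi$, so the restriction holds.
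\end{proof}

The converse of Theorem \ref{thm:outer} needs some condition, even for convex sets. Let $p=2$ and $q=0$, and let $U$ be uniform on $(0,1)$. Using an independent coin, let
\[
Z=\begin{cases}\{(s,Us+1):s\ge0\}\times\{-1\}&\text{with probability }\tau,\\ \{(s,Us):s\ge0\}\times\{1\}&\text{with probability }1-\tau.\end{cases}
\]
Pairing slope $u$ in the first group with slope $u+\varepsilon$ in the second gives $\delta(\theta)\le\varepsilon$ for every $\varepsilon>0$. Yet $\theta\notin\Theta_0(\tau)$. Indeed, the restriction would force $x=(x_1,x_2)$ to have the same law in both groups. Then $x_1>0$ almost surely, and $x_2/x_1$ would exceed $U$ in the first group and equal $U$ in the second, a contradiction. The next condition excludes such cases.

\begin{assumption}[Separation]\label{a:sep}
There are a Borel set $\KK_1$ with $\mu(\KK_1)=1$ and a countable family $\mathcal G$ of Borel subsets of $\R^p$, both possibly depending on $\theta$, with the following property. If $F,F'\in\KK_1$ and $A(F)\cap B(F')=\emptyset$, then some $G\in\mathcal G$ contains $A(F)$ and is disjoint from $B(F')$.
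\end{assumption}

Appendix \ref{app:conditions} verifies this assumption when any one of the following holds almost surely.
\begin{itemize}
\item[(S1)] The projection of $Z$ on $\R^p$ is finite.
\item[(S2)] Version (W) is used, $q$ is continuous, and $Z$ is compact or equals $X\times Y$ with $X$ compact.
\item[(S3)] Version (W) is used, $q$ is affine, and $Z$ is a product of closed intervals, bounded or not.
\end{itemize}

\begin{definition}
Let $\Lambda=\{0\}\cup\{-(-\rho)^k:k\in\mathbb Z\}$. A \emph{ladder} is an instrument that takes finitely many values, all in $\Lambda$. It has \emph{length at most $n$} if its non-zero values are among the numbers $-(-\rho)^k$ for $n$ consecutive integers $k$.
\end{definition}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let Assumption \ref{a:data} hold.
\begin{itemize}
\item[(i)] For every $\theta$,
\begin{equation}\label{eq:delta}
\delta(\theta)=\sup\big\{-E[\psi_g(Z)]:\ g\text{ is a ladder},\ -1\le g\le1/\rho\big\}.
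\end{equation}
For even $n\ge2$, using only ladders of length at most $n$ lowers the supremum by at most $r^n$.
\item[(ii)] If Assumption \ref{a:sep} also holds, then $\theta\in\Theta_0(\tau)$ if and only if \eqref{eq:moment} holds for every ladder.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha=\sup\{\pi(R):M\pi\le\mu\}$. Applying Lemma \ref{lem:pair} to the normalized restriction of $\pi$ to $R$ gives $\delta(\theta)\le1-\alpha$. By Theorem \ref{thm:outer}, the supremum in \eqref{eq:delta} is at most $\delta(\theta)$. We show that it is at least $1-\alpha$.

\emph{Step 1: duality.} Fix $\varepsilon>0$. Lemma \ref{lem:dual} in Appendix \ref{app:dual}, with $h=u-1$, gives a bounded Borel function $h$ on $\KK$ such that
\begin{equation}\label{eq:h}
h\ge-1,\qquad h(F')\ge-\rho h(F)\ \text{ for all }(F,F')\in R,\qquad \int h\,d\mu\le\alpha-1+\varepsilon.
\end{equation}
If $\tau=1/2$, the lemma also gives $h\le1$.

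\emph{Step 2: rounding.} We claim that $h$ can be chosen with values in $\Lambda$. Suppose first that $\tau\ne1/2$. Among the points of $\Lambda$ between $0$ and $t$, endpoints included, let $\varphi(t)$ be the one nearest to $t$. The function $\varphi$ is non-decreasing, and $\varphi(-\rho t)=-\rho\varphi(t)$ because $-\rho\Lambda=\Lambda$. Also $\varphi(-s)=-1$ for $s\in[1,r^{-2})$. For each such $s$, the function $h_s=\varphi(sh)$ therefore has the first two properties in \eqref{eq:h}. For $t\ne0$ put
\[
J(t)=\int_1^{r^{-2}}\frac{\varphi(st)}{st}\,\frac{ds}{s}.
\]
The ratio $\varphi(t)/t$ is unchanged when $t$ is multiplied by $-\rho$, and hence when it is multiplied by $r^{-2}$. So $J(t)$ is an integral over a full period in $\log s$ and depends only on the sign of $t$. Since $J(-\rho t)=J(t)$, it is constant and equal to $J(-1)=1-r^2$. Thus the average of $h_s$ under the probability density $s^{-2}/(1-r^2)$ on $[1,r^{-2})$ is $h$. By Fubini's theorem, some $s$ has $\int h_s\,d\mu\le\int h\,d\mu$, and we replace $h$ by this $h_s$. If $\tau=1/2$, the same conclusion follows with $h_s=\operatorname{sign}(h)1[|h|>s]$ and $s$ uniform on $(0,1)$.

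\emph{Step 3: construction of the ladder.} Let $n=2j$ and $D=\{r^{2i}:0\le i<j\}$. For $c\in D$ consider the two pairs of analytic sets
\[
\Big(\bigcup_{h(F)=-c}B(F),\ \bigcup_{h(F)<c/\rho}A(F)\Big)
\qquad\text{and}\qquad
\Big(\bigcup_{h(F)=-c}A(F),\ \bigcup_{h(F)<\rho c}B(F)\Big).
\]
The two sets in each pair are disjoint by \eqref{eq:h}. Disjoint analytic sets can be separated by a Borel set \citep[Theorem 14.7]{Kechris}. Choose Borel sets $P_c$ for the first pair and $N_c$ for the second, each containing the left member of its pair and disjoint from the right member.

If $h(F)<0$, then $A(F)$ misses every $P_c$ and $B(F)$ misses every $N_c$. We may therefore delete $(\bigcup_cP_c)\cap(\bigcup_cN_c)$ from all the sets $P_c$ and $N_c$ without losing their defining properties. Having done so, define
\[
g(\xi)=\begin{cases}\max\{c/\rho:\xi\in P_c\}&\text{if }\xi\in\bigcup_cP_c,\\ -\max\{c:\xi\in N_c\}&\text{if }\xi\in\bigcup_cN_c,\\ 0&\text{otherwise.}\end{cases}
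\]
This is a ladder of length at most $n$ with $-1\le g\le1/\rho$.

If $\xi\in A(F)$ and $g(\xi)=c/\rho>0$, then $h(F)\ge c/\rho$. If $\xi\in B(F)$ and $-\rho g(\xi)=\rho c>0$, then $h(F)\ge\rho c$. Hence $\psi_g\le h_+$. If $h(F)=-c$ with $c\in D$, then $A(F)\subset N_c$ and $B(F)\subset P_c$, so that $\psi_g(F)\le h(F)$. All other negative values of $h$ are at least $-r^n$, and there are none when $\tau=1/2$. Thus $\psi_g\le h+r^n1[\tau\ne1/2]$, and
\[
-E[\psi_g(Z)]\ \ge\ 1-\alpha-\varepsilon-r^n1[\tau\ne1/2].
\]
Since $\varepsilon$ and the even number $n$ are arbitrary, this proves (i) and shows that $\delta(\theta)=1-\alpha$.

\emph{Step 4: attainment.} Necessity in (ii) is Theorem \ref{thm:outer}. If all ladders satisfy \eqref{eq:moment}, then $\alpha=1$. Under Assumption \ref{a:sep},
\[
\KK_1^2\setminus R=\bigcup_{G\in\mathcal G}\{F\in\KK_1:A(F)\subset G\}\times\{F'\in\KK_1:B(F')\cap G=\emptyset\}.
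\]
The last part of Lemma \ref{lem:dual} then gives $\pi$ with $M\pi\le\mu$ and $\pi(R)=1$. Comparing total masses shows that $\pi$ is a probability measure and $M\pi=\mu$. Lemma \ref{lem:pair} yields $\theta\in\Theta_0(\tau)$.
\end{proof}

Even when Assumption \ref{a:sep} fails, no inequality $E[f(Z)]\ge0$ with $f$ bounded can improve on the ladders. If all ladders satisfy \eqref{eq:moment}, then $\delta(\theta)=0$, so $\mu$ is a total variation limit of compatible laws. It therefore satisfies every such inequality that is valid for them.

\subsection{Containment and Capacity Inequalities}\label{sec:two}

For interval data the characterization simplifies considerably, because of the following property.

\begin{assumption}[Overlap]\label{a:overlap}
Almost surely, if $A(Z)$ and $B(Z)$ are both non-empty, then they intersect.
\end{assumption}

This is automatic when the covariates are exact. Under (W) it holds whenever $Z$ is connected and $q$ is continuous, by the intermediate value theorem applied to $t-q(\xi)$ on $Z$.

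For $K\subset\R^p$, write $H_K^\pm=H^\pm\cap(K\times\R)$. Also write $O_K^+=(K\times\R)\setminus H^-$ and $O_K^-=(K\times\R)\setminus H^+$ for the points over $K$ that count only as above and only as below.

\begin{theorem}[Sharpness with Two Sets]\label{thm:two}
Let Assumptions \ref{a:data} and \ref{a:sep} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{a:overlap}, $\theta\in\Theta_0(\tau)$ if and only if
\begin{equation}\label{eq:two}
\frac{\tau}{1-\tau}\,C_Z(O_K^+)+\frac{1-\tau}{\tau}\,C_Z(O_L^-)\ \le\ T_Z(H_K^-\cup H_L^+)
\end{equation}
for all Borel sets $K,L\subset\R^p$. It is enough to check disjoint pairs.
\item[(ii)] If $\tau=1/2$, then, with or without Assumption \ref{a:overlap}, $\theta\in\Theta_0(\tau)$ if and only if $C_Z(O_K^+\cup O_L^-)\le T_Z(H_K^-\cup H_L^+)$ for all disjoint Borel sets $K,L\subset\R^p$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $A=A(Z)$ and $B=B(Z)$. Inequality \eqref{eq:two} says that $E[m_{K,L}]\ge0$, where
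\[
m_{K,L}=1[A\cap K\ne\emptyset\text{ or }B\cap L\ne\emptyset]-\rho1[A=\emptyset,\,B\subset K]-\rho^{-1}1[B=\emptyset,\,A\subset L].
\]
Let $\theta\in\Theta_0(\tau)$, and take $x$ and $\ell$ as in \eqref{eq:label}. Then
\begin{align*}
T_Z(H_K^-\cup H_L^+)&\ge E[\ell1_K(x)]+E[(1-\ell)1_L(x)]\\
&=\rho E[(1-\ell)1_K(x)]+\rho^{-1}E[\ell1_L(x)]\ \ge\ \rho C_Z(O_K^+)+\rho^{-1}C_Z(O_L^-).
\end{align*}

Conversely, suppose that \eqref{eq:two} holds for disjoint pairs. Let $g$ be an instrument and put $\psi=\psi_g(Z)$. For $s>0$, the sets $K=\{g>s\}$ and $L=\{-\rho g>s\}$ are disjoint, and
\[
m_{K,L}\ \le\ \chi_s:=1[\psi>s]-\rho1[A=\emptyset,\,\psi<-\rho s]-\rho^{-1}1[B=\emptyset,\,\psi<-s/\rho].
\]
So $E[\chi_s]\ge0$. When $A$ and $B$ are both non-empty they share a point $\xi$, and then $\psi\ge\max\{g(\xi),-\rho g(\xi)\}\ge0$. Consequently
\[
\int_0^\infty\chi_s\,ds=\psi_+-\psi_-\big(1[A=\emptyset]+1[B=\emptyset]\big)=\psi\quad\text{a.s.}
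\]
Fubini's theorem gives $E[\psi]\ge0$, and Theorem \ref{thm:sharp}(ii) applies.

(ii) Here $\rho=1$, so the ladders are the functions $g=1_K-1_L$ with $K$ and $L$ disjoint. We have $\psi_g(Z)=1$ exactly when $Z$ meets $H_K^-\cup H_L^+$. We have $\psi_g(Z)=-1$ exactly when $A\subset L$ and $B\subset K$, that is, when $Z\subset O_K^+\cup O_L^-$. Otherwise $\psi_g(Z)=0$. Now apply Theorem \ref{thm:sharp}(ii).
\end{proof}

Inequality \eqref{eq:two} compares demand with supply. An observation that must lie above the regression function demands $\rho$ units of partners below it, and one that must lie below demands $1/\rho$ units above it. Each observation supplies one unit. If $Z$ takes finitely many values, the inequalities are the feasibility conditions of this bipartite supply and demand problem \citep{Gale}, so one maximum flow computation checks all of them.

The two sets cannot be examined separately. Let $q(\xi)=\xi$, and let $Z$ equal $[0,1]\times\{1/2\}$, $\{(1,2)\}$ or $\{(0,-1)\}$ with probabilities proportional to $1$, $1/\rho$ and $\rho$. The segment can meet the demand of either point, so \eqref{eq:two} holds whenever $K$ or $L$ is empty. For $K=\{1\}$ and $L=\{0\}$, its left side is twice its right side.

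\subsection{The Length of the Ladders}\label{sec:length}

Assumption \ref{a:overlap} can fail when a covariate is known to be discrete, as with years of schooling reported in ranges. Long ladders are then indispensable, and other instruments with few values cannot replace them.

\begin{theorem}[Optimality]\label{thm:length}
Let $\tau\ne1/2$, $n\ge1$, $p=1$ and $q(\xi)=\xi$. There is a random set $Z$ with at most two points such that \eqref{eq:moment} holds for every instrument with at most $n$ distinct non-zero values, while
\[
\delta(\theta)\ge(1-r)^2r^{n+1}.
\]
\end{theorem}

\begin{proof}
Suppose first that $\tau<1/2$, so that $\rho=r$. Let
\[
F_0=\{(0,-\tfrac12)\},\qquad F_k=\{k-1,k\}\times\{k-\tfrac12\}\ \ (1\le k\le n),\qquad F_{n+1}=\{(n,n+\tfrac12)\}.
\]
Give these sets the weights $2-r^2$, $2r^{-k}$ and $r^{-n-1}$, respectively, and divide by the total
\[
N=1-r^2+\frac{1+r}{1-r}\,(r^{-n-1}-1)\ \le\ \frac{1+r}{1-r}\,r^{-n-1}.
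\]
We have $A(F_k)=\{k\}$ for $k\le n$, $B(F_k)=\{k-1\}$ for $k\ge1$, and $B(F_0)=A(F_{n+1})=\emptyset$. For an instrument $g$ put $z_k=g(k)/(-r)^k$. Using $2\max\{a,b\}=a+b+|a-b|$ and telescoping,
\begin{align*}
N\,E[\psi_g(Z)]&=(2-r^2)g(0)+\sum_{k=1}^n2r^{-k}\max\{g(k),-rg(k-1)\}-r^{-n}g(n)\\
&=(1-r^2)z_0+\sum_{k=1}^n|z_k-z_{k-1}|.
\end{align*}

Suppose that $g$ has at most $n$ distinct non-zero values. If $z_0,\dots,z_n$ are neither all positive nor all negative, the last sum is at least $|z_0|$. Otherwise $g(i)=g(j)\ne0$ for some $i<j$. Then $j-i$ is even and $|z_i|\le r^2|z_j|$, so the sum is at least
\[
\max_k|z_k|-\min_k|z_k|\ \ge\ (1-r^2)\max_k|z_k|\ \ge\ (1-r^2)|z_0|.
\]
In both cases \eqref{eq:moment} holds. On the other hand, the ladder with $z_0=\dots=z_n=-1$, and zero elsewhere, satisfies $-1\le g\le1/\rho$. Theorem \ref{thm:outer} gives $\delta(\theta)\ge(1-r^2)/N\ge(1-r)^2r^{n+1}$.

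For $\tau>1/2$, reflect the example for $1-\tau$ through the origin. The value of $\psi_g(-F)$ at rank $\tau$ equals that of $\psi_{\tilde g}(F)$ at rank $1-\tau$, where $\tilde g(\xi)=-g(-\xi)/r$. This substitution preserves the number of non-zero values and the normalization in Theorem \ref{thm:outer}.
\end{proof}

Theorems \ref{thm:sharp}(i) and \ref{thm:length} together determine the cost of truncation. For $\tau\ne1/2$ and even $n$, the worst value of $\delta(\theta)$ left undetected by ladders of length at most $n$ lies between $(1-r)^2r^{n+1}$ and $r^n$. At the median it is zero already for $n=2$.

\section{Exact and Missing Covariates}\label{sec:special}

We first return to the setting of \citet{BS}.

\begin{corollary}[Exact Covariates]\label{cor:exact}
Let Assumption \ref{a:data} hold with $Z=\{x\}\times Y$. Under (E), $\Theta_0(\tau)$ is the set of all $\theta$ that satisfy \eqref{eq:bs}. Under (W), the same is true with the open half-line $(-\infty,q(x,\theta))$ on the left of \eqref{eq:bs}.
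\end{corollary}

\begin{proof}
Condition (S1) and Assumption \ref{a:overlap} hold. For disjoint $K$ and $L$,
\begin{equation}\label{eq:exact}
m_{K,L}=1_K(x)\,\frac{1[A\ne\emptyset]-\tau}{1-\tau}+1_L(x)\,\frac{\tau-1[B=\emptyset]}{\tau}.
\end{equation}
All of these have non-negative mean exactly when $\PP(B=\emptyset\mid x)\le\tau\le\PP(A\ne\emptyset\mid x)$ almost surely.
\end{proof}

Thus $Y$ need be neither convex nor bounded, and either inequality in \eqref{eq:bs} may bind at some covariate values and be slack at others. Randomized selections are needed here even for intervals: on a one-point probability space, no selection of $[0,1]$ satisfies (E).

Next let $x^*=(w,v)$. The vector $w$ is always observed. The vector $v$ lies in a known compact connected set $V$ and is observed only when an observed indicator $d$ equals one. The outcome lies in an observed compact interval $[y^l,y^u]$, possibly a single point. Thus $Z=X\times[y^l,y^u]$, where $X=\{x^*\}$ if $d=1$ and $X=\{w\}\times V$ if $d=0$. The shortages of partners among the complete cases are
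\begin{align*}
a(\xi)&=\frac{\big(\tau-\PP(y^l\le q(\xi)\mid x^*=\xi,d=1)\big)_+}{1-\tau},&
b(\xi)&=\frac{\big(\PP(y^u<q(\xi)\mid x^*=\xi,d=1)-\tau\big)_+}{\tau}.
\end{align*}
We compute both from one regular conditional distribution, so that $ab=0$.

\begin{corollary}[Missing Covariates]\label{cor:missing}
In this setting, let $q$ be continuous and use (W). Then $\theta\in\Theta_0(\tau)$ if and only if
\begin{equation}\label{eq:miss1}
\PP\big(y^u<\min\nolimits_Xq\mid w\big)\le\tau\le\PP\big(y^l\le\max\nolimits_Xq\mid w\big)\quad\text{a.s.}
\end{equation}
and, for all $s,t\in\R$, almost surely
\begin{equation}\label{eq:miss2}
E\Big[d\big(a(x^*)1[q(x^*)\le s]+b(x^*)1[q(x^*)\ge t]\big)\,\Big|\,w\Big]\le E\big[(1-d)1[y^l\le s\text{ or }y^u\ge t]\mid w\big].
\end{equation}
\end{corollary}

\begin{proof}
The set $Z$ is compact and connected, so Theorem \ref{thm:two}(i) applies. Let $K$ and $L$ be disjoint. Formula \eqref{eq:exact} holds on $\{d=1\}$, and therefore
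\begin{equation}\label{eq:complete}
E[d\,m_{K,L}\mid w]\ge-E\big[d\,(a1_K+b1_L)(x^*)\mid w\big],
\end{equation}
with equality if $K\subset\{a>0\}$ and $L\subset\{b>0\}$.

For necessity, let $G$ be any Borel set of values of $w$. The pairs $(K,L)=(G\times V,\emptyset)$ and $(\emptyset,G\times V)$ give \eqref{eq:miss1}. Next take $K=\{w\in G,\,a>0,\,q\le s\}$ and $L=\{w\in G,\,b>0,\,q\ge t\}$. On $\{d=0\}$ we have $m_{K,L}\le1_G(w)1[y^l\le s\text{ or }y^u\ge t]$. Equality in \eqref{eq:complete} then gives \eqref{eq:miss2}.

For sufficiency, work under a regular conditional distribution given $w$. For almost every $w$, \eqref{eq:miss2} holds for all rational $s$ and $t$. Let $K_w,L_w\subset V$ be the sections of disjoint Borel sets $K$ and $L$. If one section equals $V$, the other is empty, and \eqref{eq:miss1} gives $E[m_{K,L}\mid w]\ge0$. Otherwise $m_{K,L}=1[y^l\in I\text{ or }y^u\in I']$ on $\{d=0\}$, where
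\[
I=\bigcup_{v'\in K_w}(-\infty,q(w,v')],\qquad I'=\bigcup_{v'\in L_w}[q(w,v'),\infty).
\]
The indicators of $I$ and $I'$ are pointwise limits of indicators of closed half-lines with rational endpoints. By dominated convergence, \eqref{eq:miss2} holds with $I$ and $I'$ in place of $(-\infty,s]$ and $[t,\infty)$. Now $x^*\in K$ implies $q(x^*)\in I$, and $x^*\in L$ implies $q(x^*)\in I'$. Hence \eqref{eq:complete} gives $E[m_{K,L}\mid w]\ge0$.
\end{proof}

Condition \eqref{eq:miss1} is the worst case bound that conditions on $w$ alone. All remaining information is in \eqref{eq:miss2}, which is indexed by two real numbers whatever the dimension of the missing covariates.

\section{Summary}

We have characterized the identification set of a quantile regression when the outcome and the covariates are both set valued. For any random closed set, ladders measure exactly how much of the population a parameter value fails to explain, and under separation they give the sharp set. With overlap, or at the median, they reduce to containment and capacity inequalities indexed by two sets. At every other rank, no bounded number of instrument values suffices in general. The results concern one quantile rank at a time and take the law of the data as known. Joint restrictions across ranks and statistical inference are not treated.

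\section*{Appendix}
\appendix

\section{Duality}\label{app:dual}

Let $\bar u=1/\min\{\tau,1-\tau\}$. Call a Borel function $u:\KK\to[0,\bar u]$ a \emph{cover} of $S\subset\KK^2$ if $\tau u(F)+(1-\tau)u(F')\ge1$ for all $(F,F')\in S$. Let $\Pi$ be the set of finite measures $\pi$ on $\KK^2$ with $M\pi\le\mu$. Define
\[
\alpha(S)=\sup_{\pi\in\Pi}\pi(S),\qquad\beta(S)=\inf\Big\{\int u\,d\mu:\ u\text{ is a cover of }S\Big\},
\]
the first for analytic $S$ and the second for all $S$. The next lemma carries the method of \citet{Kellerer} from two fixed marginals to a bound on their weighted average.

\begin{lemma}\label{lem:dual}
If $S$ is analytic, then $\alpha(S)=\beta(S)$. Suppose further that $\mu(\KK_1)=1$ and that $\KK_1^2\setminus S$ is a countable union of rectangles with $\mu$-measurable sides. Then the supremum $\alpha(S)$ is attained.
\end{lemma}

\begin{proof}
For a cover $u$ and $\pi\in\Pi$, we have $\pi(S)\le\int u\,dM\pi\le\int u\,d\mu$. So $\alpha(S)\le\beta(S)$.

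\emph{Compact sets.} Let $S$ be compact and non-empty. Consider $\pi(S)+\int u\,d(\mu-M\pi)$. Here $\pi$ ranges over the weakly compact convex set of measures on $S$ of mass at most one, and $u$ over the non-negative bounded continuous functions on $\KK$. This expression is affine and continuous in each argument, so the supremum over $\pi$ and the infimum over $u$ may be interchanged \citep{Sion}. The infimum over $u$ is $\pi(S)$ if $M\pi\le\mu$, and $-\infty$ otherwise. Hence
\[
\alpha(S)=\inf_u\Big\{\int u\,d\mu+e(u)\Big\},\qquad e(u)=\max_{(F,F')\in S}\big(1-\tau u(F)-(1-\tau)u(F')\big)_+.
\]
For $\varepsilon>0$, the function $u+e(u)+\varepsilon$ satisfies the covering inequality on an open set $O\supset S$. It still does after truncation at $\bar u$. Therefore $\alpha(S)=\beta(S)=\inf\{\beta(O):O\supset S\text{ open}\}$. This is trivially true for the empty set as well.

\emph{Increasing unions.} Let $S_i\uparrow S$ be arbitrary sets, and choose covers $u_i$ of $S_i$ with $\int u_i\,d\mu\le\beta(S_i)+1/i$. By weak compactness in $L^2(\mu)$ and Mazur's lemma, there are finite convex combinations $\tilde u_i$ of $u_i,u_{i+1},\dots$ that converge $\mu$-almost everywhere. Each $\tilde u_i$ covers $S_i$, so $\limsup_i\tilde u_i$ covers $S$. By bounded convergence its integral is at most $\lim_i\beta(S_i)$. Thus $\beta(S_i)\uparrow\beta(S)$.

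\emph{Analytic sets.} We have shown that the finite monotone set function $\beta$ is continuous along increasing unions and outer regular on compact sets. By Choquet's theorem \citep[Definition 30.1 and Theorem 30.13]{Kechris}, its value at an analytic set $S$ is the supremum of its values at the compact subsets of $S$. On those it agrees with $\alpha$, so $\beta(S)\le\alpha(S)$.

\emph{Attainment.} Both marginals of every $\pi\in\Pi$ are at most $\bar u\mu$. So the weakly closed set $\Pi$ is tight and hence weakly compact. For $\mu$-measurable sets $S_1,S_2$ and continuous functions $f_1,f_2$ with values in $[0,1]$,
\[
\sup_{\pi\in\Pi}\Big|\pi(S_1\times S_2)-\int f_1(F)f_2(F')\,d\pi\Big|\le\bar u\sum_{i=1}^2\|1_{S_i}-f_i\|_{L^1(\mu)}.
\]
The right side can be made arbitrarily small, so the mass of a rectangle is a continuous function on $\Pi$. The same holds for a finite union of rectangles, which can be written as a finite disjoint union. The mass of a countable union is therefore lower semicontinuous. It follows that $\pi(S)=\pi(\KK^2)-\pi(\KK_1^2\setminus S)$ is upper semicontinuous on $\Pi$ and attains its maximum.
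\end{proof}

\section{Sufficient Conditions for Separation}\label{app:conditions}

\begin{lemma}
Each of (S1), (S2) and (S3) implies Assumption \ref{a:sep}.
\end{lemma}

\begin{proof}
Under (W), a product $F=X\times Y$ has
\[
A(F)=\{\xi\in X:q(\xi)\ge\inf Y\},\qquad B(F)=\{\xi\in X:q(\xi)\le\sup Y\}.
\]
If $F$ is compact and $q$ is continuous, then under (W) both sets are projections of compact sets. Hence $A(F)$ and $B(F')$ are compact under (S2), and they are finite under (S1). In both cases let $\mathcal G$ consist of the empty set and the finite unions of balls with rational centers and radii.

Under (S3), $A(F)$ and $B(F')$ are defined by finitely many weak linear inequalities. Up to sign, their coefficient vectors are coordinate vectors or the gradient of $q$. By Farkas' lemma, an infeasible finite system of weak linear inequalities stays infeasible when its right sides are raised slightly. So $\mathcal G$ may consist of the polyhedra with these coefficient vectors and rational right sides.
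\end{proof}

\end{document}
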